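\documentclass[a4paper,10pt]{article}
\usepackage{times}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ST}{\mathcal{S}_\tau}
\newcommand{\ball}{\mathcal{B}(\theta_c,r)}
\newcommand{\rs}{r_g^{\star}}
\newcommand{\rc}{r_g^{\mathrm{cvx}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Exact GAP Safe Screening for the Sparse-Group Lasso,\\ up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

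\begin{abstract}
Sparse solvers run faster when variables that vanish at the optimum are removed early. For the Sparse-Group Lasso, the GAP safe rules do so by testing each group and each feature on a ball that contains the dual solution. Smaller balls have been found since, but the tests are still only sufficient conditions: for a group of size $n_g$, they may need a duality gap $n_g-1$ times smaller than necessary. We give convex tests that are exact at both the group and the feature level, for every design, as soon as the center $\theta_c$ and the radius $r$ satisfy $r(\norm{\theta_c}+r)\norm{X_g}^2<(1-\tau)^2w_g^2$. This threshold is sharp: if it is multiplied by $1+\varepsilon$, the exact group test becomes NP-hard. Beyond the threshold we give a formula for the radius that our group test is guaranteed to certify. Under the Small-Set Expansion Hypothesis, no polynomial-time test improves this formula at any point.
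\end{abstract}

\section{Introduction}

In many high dimensional regression problems the features come in groups, few groups are relevant, and few features matter inside a relevant group. The Sparse-Group Lasso \citep{Simon13} encodes this by mixing an $\ell_1$ penalty with an $\ell_{1,2}$ penalty. Most of its coefficients are zero, so a solver saves time on every zero that can be certified in advance.

Safe screening rules \citep{ElGhaoui12} provide such certificates, and can be applied while the solver runs \citep{Bonnefoy15,Fercoq15}. A rule has two ingredients: a region that contains the dual solution, and a test performed on this region. For the Sparse-Group Lasso, \citet{Ndiaye16} use a ball whose radius comes from the duality gap, together with two tests that go back to \citet{Wang14}. Later progress concerns the region. It includes the domes of \citet{Yamada21} and \citet{Tran22}, and the RYU balls of \citet{Tran23}, which unify and improve the earlier safe balls. To our knowledge the tests have not changed; see \citet{Ndiaye17} and the account in \citet{Feser24}. The difficulty is that the exact group test maximizes a convex function with exponentially many quadratic pieces. The existing test bounds this maximum by the triangle inequality, and the resulting loss does not vanish as the solver converges.

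We show that this non-convex problem is equivalent to a convex one below an explicit threshold on the radius. This yields rules that discard every group and every feature that can be discarded from the knowledge of the ball and of the columns of the group (Theorem~\ref{th:rules}). They apply to any safe ball, including the RYU balls, and assume nothing on the rank of the design, on uniqueness or on margins. We then quantify what the group rule certifies above the threshold (Theorem~\ref{th:radius}), and prove that neither the threshold nor this guarantee can be improved in polynomial time (Theorem~\ref{th:hard}). The first of these two statements assumes P $\neq$ NP, and the second also assumes the Small-Set Expansion Hypothesis.

Several earlier ideas are close to ours. Without the $\ell_1$ term the group test is a trust-region problem, which \citet{Wang15} solve exactly in a multi-task model. \citet{Polyak01} showed that smooth programs on a small ball behave like convex ones. His radius depends on the smallest singular value of a Jacobian at the center, whereas ours needs no such regularity. Convexifying with a quadratic term is classical in global optimization \citep{Adjiman98}. The iteration of Section~\ref{sec:implementation} is the generalized power method of \citet{Journee10}, to which we add a certificate and a rate. Our reductions build on the copositive formulation of the stability number \citep{deKlerk02} and on the hardness proof of \citet{Chan15} for sparse PCA.

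\subsection*{Notation}
The response is $y\in\bbR^n$, and the design $X\in\bbR^{n\times p}$ has columns $X_1,\dots,X_p$. The set $\mathcal{G}$ is a partition of $\{1,\dots,p\}$. A group $g\in\mathcal{G}$ has $n_g$ elements, and $X_g$ and $\beta_g$ are the corresponding blocks of $X$ and $\beta$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\ball$ for the closed Euclidean ball with center $\theta_c$ and radius $r>0$. The maps $(z)_+=\max(z,0)$ and $\ST(z)=\operatorname{sign}(z)(|z|-\tau)_+$ act entry by entry, and $\mathbf{1}$ is the vector of ones.

\section{Convex optimization reminder}

Two standard facts will be needed.

\begin{proposition}[{\citealp[Th.~2.1.5]{Nesterov04}}]\label{prop:smooth}
If $f:\bbR^n\to\bbR$ is convex and $\nabla f$ is $2L$-Lipschitz, then $L\norm{\cdot}^2-f$ is convex and, for all $\theta,\theta'$,
\begin{equation}\label{eq:smooth}
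0\le f(\theta')-f(\theta)-\nabla f(\theta)^\top(\theta'-\theta)\le L\norm{\theta'-\theta}^2 .
\end{equation}
\end{proposition}

\begin{proposition}[{\citealp[Th.~4.3.13]{GLS88}}]\label{prop:ellipsoid}
If a convex function on $\bbR^n$ can be evaluated to any number of bits in polynomial time, then its minimum over a given ball can be computed within $2^{-b}$ in time polynomial in $b$ and in the input size.
\end{proposition}

\section{Sparse-Group Lasso regression}

Let $\lambda>0$, $\tau\in[0,1)$ and $w_g>0$, and put $\kappa_g=(1-\tau)w_g$. We leave out the Lasso ($\tau=1$), which has no group level. The primal and dual problems are
\begin{align*}
\hat\beta&\in\argmin_{\beta\in\bbR^p}P(\beta):=\tfrac12\norm{y-X\beta}^2+\lambda\Omega(\beta),
\qquad \Omega(\beta):=\tau\norm{\beta}_1+\sum_{g\in\mathcal{G}}\kappa_g\norm{\beta_g},\\
\hat\theta&=\argmax_{\theta\in\Delta}D(\theta):=\tfrac12\norm{y}^2-\tfrac12\norm{y-\lambda\theta}^2 .
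\end{align*}
The dual feasible set is \citep{Wang14,Ndiaye16}
\[
\Delta=\{\theta\in\bbR^n:\ F_g(\theta)\le\kappa_g^2\ \text{ for all }g\in\mathcal{G}\},
\qquad F_g(\theta):=\norm{\ST(X_g^\top\theta)}^2 ,
\]
and optimal pairs are characterized by
\begin{equation}\label{eq:kkt}
\lambda\hat\theta=y-X\hat\beta,\qquad X^\top\hat\theta\in\partial\Omega(\hat\beta).
\end{equation}
We assume $X_g\neq0$, and use throughout the abbreviations
\[
L_g:=\norm{X_g}^2,\qquad \ell_g:=\kappa_g/\norm{X_g},\qquad R:=\norm{\theta_c}.
\]

\begin{proposition}\label{prop:F}
The function $F_g$ is convex, and $\nabla F_g(\theta)=2X_g\ST(X_g^\top\theta)$ is $2L_g$-Lipschitz. Moreover,
\begin{equation}\label{eq:homog}
F_g(\alpha\theta)\ge\alpha^2F_g(\theta)\quad\text{for }\alpha\ge1,
\qquad\text{and}\qquad \theta^\top\nabla F_g(\theta)\ge2F_g(\theta).
\end{equation}
\end{proposition}
\begin{proof}
On $\bbR$, the convex function $\ST^2$ has derivative $2\ST$, and $\ST$ is $1$-Lipschitz. For \eqref{eq:homog}, use $|\ST(\alpha z)|\ge\alpha|\ST(z)|$ and $z\,\ST(z)\ge\ST(z)^2$ in each coordinate.
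\end{proof}

A ball is called \emph{safe} if it contains $\hat\theta$. By Theorem~2 of \citet{Ndiaye16}, this holds for the GAP safe sphere, defined from any $\beta\in\bbR^p$ and $\theta_c\in\Delta$ by $r=\sqrt{2(P(\beta)-D(\theta_c))}/\lambda$. Their Theorem~1 is the statement that we improve. Given a safe ball, it discards the feature $j$ when
\begin{equation}\label{eq:old_feature}
|X_j^\top\theta_c|+r\norm{X_j}<\tau,
\end{equation}
and the group $g$ when $\mathcal{T}_g<\kappa_g$, where
\begin{equation}\label{eq:old_group}
\mathcal{T}_g=\begin{cases}
\norm{\ST(X_g^\top\theta_c)}+r\norm{X_g}&\text{if }\norm{X_g^\top\theta_c}_\infty>\tau,\\
(\norm{X_g^\top\theta_c}_\infty+r\norm{X_g}-\tau)_+&\text{otherwise.}
\end{cases}
\end{equation}

\section{Exact safe rules for the Sparse-Group Lasso}

The tests \eqref{eq:old_feature} and \eqref{eq:old_group} look at a ball and at the columns of one group. We first describe everything that can be deduced from these data, and then show how to compute it.

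\subsection{Description of the screening rules}

\begin{definition}\label{def:exact}
Fix $\lambda,\tau,w_g,X_g$ and a ball. A Sparse-Group Lasso problem is \emph{compatible} with these data if it has these parameters, has $X_g$ as one of its blocks, and has its dual solution in the ball. The group $g$, or a feature $j\in g$, is \emph{removable} if it vanishes in every solution of every compatible problem. A rule is \emph{exact} if it discards precisely the removable variables.
\end{definition}

\begin{proposition}[Theoretical screening rules]\label{prop:theoretical}
Let $\Sigma_g:=\{\theta\in\ball: F_g(\theta)=\kappa_g^2\}$.\\
\textbf{Group level:} $g$ is removable if and only if $\Sigma_g=\emptyset$.\\
\textbf{Feature level:} $j\in g$ is removable if and only if $|X_j^\top\theta|\le\tau$ for all $\theta\in\Sigma_g$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

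The set $\Sigma_g$ is a piece of a curved hypersurface, so it is in general not convex. We replace it with the help of the function
\begin{equation}\label{eq:Q}
Q_g(\theta):=\norm{\theta-\theta_c}^2+\frac{\big(\kappa_g^2-F_g(\theta)\big)_+}{L_g}.
\end{equation}
This function is convex. Indeed, it is the maximum of $\norm{\theta-\theta_c}^2$ and of $\norm{\theta-\theta_c}^2+(\kappa_g^2-F_g(\theta))/L_g$, and the latter is convex by Propositions~\ref{prop:smooth} and~\ref{prop:F}. Therefore the set
\[
\mathcal{C}_g:=\{\theta\in\bbR^n:\ Q_g(\theta)\le r^2,\ F_g(\theta)\le\kappa_g^2\}
\]
is convex and compact, and it satisfies $\Sigma_g\subset\mathcal{C}_g\subset\ball$. Below, a maximum over the empty set is $-\infty$.

\begin{theorem}[Exact safe rules]\label{th:rules}
The following rules hold for every safe ball $\ball$.\\
\textbf{Group level safe screening:}
\[
\text{if }\ \min_{\theta\in\bbR^n}Q_g(\theta)>r^2,\ \text{ then }\hat\beta_g=0 .
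\]
\textbf{Feature level safe screening:}
\[
\text{for }j\in g,\ \text{ if }\ \max_{\theta\in\mathcal{C}_g}|X_j^\top\theta|\le\tau,\ \text{ then }\hat\beta_j=0 .
\]
Both rules are exact whenever
\begin{equation}\label{eq:threshold}
r\,(R+r)<\ell_g^2 .
\end{equation}
\end{theorem}
\begin{proof}
Safety follows from $\Sigma_g\subset\mathcal{C}_g$ and Proposition~\ref{prop:theoretical}. Exactness is proved in Appendix~\ref{app:proofs}, by showing that under \eqref{eq:threshold} each point of $\mathcal{C}_g$ can be dilated from the origin until it lies in $\Sigma_g$.
\end{proof}

The group rule is one convex program, and the feature rule is one convex program for each sign of $X_j^\top\theta$.

\begin{remark}[Comparison at all radii]
Since $\mathcal{C}_g\subset\ball$, our feature rule succeeds whenever \eqref{eq:old_feature} does. Put $\sigma=F_g(\theta_c)^{1/2}$. If $\sigma+r\norm{X_g}<\kappa_g$, then for $t=\norm{\theta-\theta_c}\le r$,
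\[
L_gQ_g(\theta)\ge L_gt^2+\kappa_g^2-(\sigma+t\norm{X_g})^2\ge\kappa_g^2-\sigma^2-2\sigma r\norm{X_g}>L_gr^2 .
\]
So our group rule succeeds whenever \eqref{eq:old_group} does, except possibly when $\sigma=0$ and $r\ge\ell_g$. That case is outside \eqref{eq:threshold}, and there one simply keeps \eqref{eq:old_group}.
\end{remark}

\begin{remark}[A smaller $R$]\label{rk:projection}
Translating the ball along $\ker X_g^\top$ changes neither the rules nor the conditions of Proposition~\ref{prop:theoretical}. Hence $R$ may be replaced by the norm of the projection of $\theta_c$ on the span of $X_g$. For $\theta_c\in\Delta$, this norm is at most $\kappa_g+\tau\sqrt{n_g}$ divided by the smallest non-zero singular value of $X_g$. This bound involves neither $y$ nor $\lambda$.
\end{remark}

\subsection{Application to the GAP safe sphere}

With the usual normalization, condition \eqref{eq:threshold} holds for all groups at once below a level of the duality gap that is known before the solver starts.

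\begin{proposition}\label{prop:gap}
Assume $\norm{X_j}\le1$ for all $j$, $w_g=\sqrt{n_g}$ for all $g$, and $\lambda\le\norm{y}$. Let $P(\beta)\le P(0)$ and let $\theta_c\in\Delta$ be a rescaled residual, that is $\theta_c=(y-X\beta)/\lambda'$ with $\lambda'\ge\lambda$. If
\[
P(\beta)-D(\theta_c)<\frac{(1-\tau)^4\lambda^4}{8\norm{y}^2},
\]
then on the GAP safe sphere the rules of Theorem~\ref{th:rules} are exact for all groups and all features.
\end{proposition}
\begin{proof}
We have $\norm{X_g}\le\sqrt{n_g}$, so $\ell_g\ge1-\tau$. Also $R\le\norm{y}/\lambda$ and $r<(1-\tau)^2\lambda/(2\norm{y})\le\norm{y}/\lambda$. Hence $r(R+r)<(1-\tau)^2$.
\end{proof}

The assumption on $\lambda$ is harmless. Here $\Omega\ge\norm{\cdot}_1$, so $\hat\beta=0$ for $\lambda>\norm{y}$.

\subsection{Certified radius}

For a center with $F_g(\theta_c)<\kappa_g^2$, define
\[
\rs:=\min\{\norm{\theta-\theta_c}:F_g(\theta)\ge\kappa_g^2\},
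\qquad \rc:=\big(\min Q_g\big)^{1/2}.
\]
The group is removable if and only if $r<\rs$, and our rule discards it if and only if $r<\rc$. To compare these two radii with or without \eqref{eq:threshold}, we introduce for $\bar R\ge0$ and $\bar r>0$ the function
\begin{equation}\label{eq:psi}
\psi(\bar R,\bar r):=\begin{cases}
\bar r&\text{if }\bar r(\bar R+\bar r)\le1,\\[1mm]
\left(1-\dfrac{\bar R^2}{(\bar R+\bar r)^2-1}\right)^{1/2}&\text{otherwise,}
\end{cases}
\end{equation}
which is continuous in $\bar r$.

\begin{theorem}[Certified radius]\label{th:radius}
If $R=\bar R\,\ell_g$ and $\rs\ge\bar r\,\ell_g$, then
\[
\psi(\bar R,\bar r)\,\ell_g\le\rc\le\rs .
\]
In particular, $\rc=\rs$ whenever $\rs(R+\rs)\le\ell_g^2$.
\end{theorem}
\begin{proof}
The same dilation is used; see Appendix~\ref{app:proofs}.
\end{proof}

\section{Optimality of the rules}

The constant in \eqref{eq:threshold} and the function $\psi$ turn out to be the limits of efficient computation. In this section an input is a rational triple $(X_g,w_g,\theta_c)$ with $F_g(\theta_c)<\kappa_g^2$. To \emph{compute} $\rs$ means to approximate it within $2^{-b}$, with $b$ given in unary.

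The second part of the next theorem uses the following hypothesis of \citet{Raghavendra10}, in the form given by \citet{Chan15}. For a symmetric stochastic matrix $W\in\bbR^{N\times N}$ and a set $T$ of indices, write $W(T)=\sum_{i,j\in T}W_{ij}$.

\medskip\noindent\textbf{Small-Set Expansion Hypothesis.} For every $\eta_0>0$ there is $\delta>0$ such that, given $W$ and the integer $k=\delta N$, it is NP-hard to distinguish between:
\begin{itemize}
\item (Yes) some $T$ with $|T|=k$ has $W(T)\ge(1-\eta_0)|T|$;
\item (No) every $T$ with $|T|\le2k$ has $W(T)\le\eta_0|T|$.
\end{itemize}

\begin{theorem}[Sharpness]\label{th:hard}
Fix a rational $\tau\in(0,1)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] On inputs with $\rs(R+\rs)\le\ell_g^2$, the radius $\rs$ can be computed in polynomial time. On inputs with $\rs(R+\rs)\le(1+\varepsilon)\ell_g^2$, computing it is NP-hard, even for $w_g=\sqrt{n_g}$.
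\item[(ii)] Assume the Small-Set Expansion Hypothesis, and fix rationals $\bar R\ge0$ and $\bar r>0$ with $\bar r(\bar R+\bar r)>1$. On inputs with $R=\bar R\,\ell_g$, it is NP-hard to distinguish between
\[
\rs\ge\bar r\,\ell_g\qquad\text{and}\qquad\rs\le\big(\psi(\bar R,\bar r)+\varepsilon\big)\ell_g .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $Q_g(\theta_c)\le\ell_g^2$, the minimum of $Q_g$ is attained in $\mathcal{B}(\theta_c,\ell_g)$. The first claim thus follows from Theorem~\ref{th:radius} and Proposition~\ref{prop:ellipsoid}. The two reductions are in Appendix~\ref{app:proofs}.
\end{proof}

A safe test based on the data of Definition~\ref{def:exact} never certifies more than $\rs$. If it guaranteed more than $\psi(\bar R,\bar r)+\varepsilon$ in Theorem~\ref{th:radius}, it would therefore separate the two cases of (ii). Note that in (ii) the weight $w_g$ is part of the input.

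\begin{remark}[Domes]\label{rk:dome}
There is no analogue of the threshold for general domes. If the ball is cut by a single half-space, the exact group test is NP-hard already for $r(R+r)\le\varepsilon\ell_g^2$; see Appendix~\ref{app:proofs}. Such a cut can still be added to the constraints of $\mathcal{C}_g$, and the resulting tests are convex and safe.
\end{remark}

\section{Implementation}\label{sec:implementation}

A general convex solver is not needed for the group test once the radius is slightly below the threshold. Algorithm~\ref{alg:test} encloses $m_g:=\max_{\theta\in\ball}F_g(\theta)$ between a lower bound $f_k$ and an upper bound $U_k$. Each iteration costs one product with $X_g$ and one with $X_g^\top$, like one block update of a coordinate descent solver.

\begin{algorithm}[ht]
\caption{Group test on a safe ball}\label{alg:test}
\begin{algorithmic}
\REQUIRE $X_g,\ L_g,\ \tau,\ \kappa_g,\ \theta_c,\ r$, and a number of iterations $K$
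\STATE $v_0=0$
\FOR{$k=0,\dots,K$}
\STATE $s_k=\ST\big(X_g^\top(\theta_c+v_k)\big),\quad f_k=\norm{s_k}^2,\quad d_k=X_gs_k$
\STATE $U_k=f_k-2d_k^\top v_k+L_g(r^2+\norm{v_k}^2)+2r\norm{d_k-L_gv_k}$
\IF{$U_k<\kappa_g^2$}
\RETURN discard $g$
\ENDIF
\IF{$f_k\ge\kappa_g^2$ or $d_k=0$}
\RETURN keep $g$
\ENDIF
\STATE $v_{k+1}=r\,d_k/\norm{d_k}$
\ENDFOR
\RETURN keep $g$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algo}
For every radius, $f_k\le m_g\le U_k$, so Algorithm~\ref{alg:test} is safe for any $K$. Assume moreover that $r(R+2r)<\ell_g^2$, and put $q=r(R+r)/(\ell_g^2-r^2)<1$. Then either the group is discarded at $k=0$, or $d_k$ never vanishes and
\[
U_k-f_k\le L_gr^2\,\frac{q^{k-1}}{1-q}\qquad\text{for all }k\ge1 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

On GAP safe spheres with bounded centers, $q$ is at most of the order of the square root of the gap, so the test converges faster as the solver progresses. The first bound is available in closed form:
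\[
U_0=\norm{s_0}^2+2r\norm{X_gs_0}+r^2\norm{X_g}^2\le\big(\norm{s_0}+r\norm{X_g}\big)^2 .
\]

\section{Performance of the screening rules}

We report no numerical experiments. The two examples below show how large the gain over \eqref{eq:old_feature} and \eqref{eq:old_group} can be at arbitrarily small radii.

\medskip\noindent\textbf{Group level.} Take $n=2$ and a group of $n_g\ge3$ unit columns, one equal to $e_1$ and the others to $e_2$. Let $\theta_c=(\tau+\kappa_g-\gamma,\ \tau)$ with $0<\gamma<\kappa_g/n_g$. If $\norm{v}\le r\le\gamma$ and $x=|v_1|$, then
\[
F_g(\theta_c+v)\le(\kappa_g-\gamma+x)^2+(n_g-1)(r^2-x^2)\le(\kappa_g-\gamma+r)^2,
\]
because the middle term increases with $x$ on $[0,r]$. Equality holds for $v=re_1$, so $\rs=\gamma$. For small $\gamma$, Theorem~\ref{th:radius} shows that our rule discards the group for all $r<\gamma$. In contrast, \eqref{eq:old_feature} discards nothing, and \eqref{eq:old_group} requires $r<\gamma/\sqrt{n_g-1}$. This corresponds to a duality gap $n_g-1$ times smaller, for any $\tau$ and $w_g$.

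\medskip\noindent\textbf{Feature level.} Take $\tau>0$, $n=1$, $\theta_c=\tau+\kappa_g$ and $X_g=\big(1,\ (\tau-\gamma)/\theta_c\big)$ with $0<\gamma<\tau$. Every $\theta\in\mathcal{C}_g$ has $|\theta|\le\theta_c$, so our rule discards the second feature at every radius. The test \eqref{eq:old_group} never succeeds, and \eqref{eq:old_feature} requires $r<\gamma\theta_c/(\tau-\gamma)$, which tends to $0$ with $\gamma$.

\section{Conclusion}

Below the threshold \eqref{eq:threshold}, the sphere tests of the Sparse-Group Lasso can be performed without any loss at both levels, and converging GAP safe spheres eventually satisfy this condition. Above it, our group rule has the best guarantee in terms of $R/\ell_g$ and $\rs/\ell_g$ that polynomial time allows, under the Small-Set Expansion Hypothesis. These statements concern rules that use a ball and one block of the design, so they leave room for smaller safe regions. At the group level our positive results use only that $F_g^{1/2}$ is the distance from $X_g^\top\theta$ to a closed convex set containing $0$. They therefore also cover the top-level groups of hierarchical norms \citep{Jenatton11}. Exact rules for all levels of a hierarchy remain open.

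\appendix

\section{Additional geometric and combinatorial tools}

In the appendices the group is fixed, and we drop the index $g$ from $F_g,Q_g,\kappa_g,L_g,\ell_g,\Sigma_g$ and $\mathcal{C}_g$.

\begin{lemma}[Dilation]\label{lm:dilation}
For $t\in[0,r]$, let
\[
\varphi(t):=t^2+\ell^2\Big(1-\frac{(R+t)^2}{(R+r)^2}\Big).
\]
\begin{enumerate}
\item[(a)] Let $\theta\in\ball$ and $t=\norm{\theta-\theta_c}$. Assume $R+t>0$ and put $\alpha=(R+r)/(R+t)\ge1$. Then $\alpha\theta\in\ball$. If $F(\alpha\theta)<\kappa^2$, then $Q(\theta)>\varphi(t)$.
\item[(b)] The minimum of $\varphi$ on $[0,r]$ is $\ell^2\psi(R/\ell,r/\ell)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\norm{\theta}\le R+t$, we have $\norm{\alpha\theta-\theta_c}\le t+(\alpha-1)(R+t)=r$. If $F(\alpha\theta)<\kappa^2$, then $F(\theta)<\kappa^2/\alpha^2$ by \eqref{eq:homog}. Hence $Q(\theta)>t^2+\ell^2(1-\alpha^{-2})=\varphi(t)$.

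(b) We have $\varphi(r)=r^2$ and
\[
\varphi(t)-r^2=\frac{r-t}{(R+r)^2}\Big[\ell^2(2R+r+t)-(r+t)(R+r)^2\Big].
\]
If $r(R+r)\le\ell^2$, the bracket is at least $(R+r)\big[r(2R+r+t)-(r+t)(R+r)\big]=(R+r)R(r-t)\ge0$. So the minimum is $r^2$.

Otherwise $a:=\ell/(R+r)$ satisfies $a^2<r/(R+r)\le1$, and $\varphi(t)=t^2+\ell^2-a^2(R+t)^2$ is strictly convex. Its minimizer $a^2R/(1-a^2)$ lies in $[0,r)$, and its minimum is
\[
\ell^2-\frac{a^2R^2}{1-a^2}=\ell^2\Big(1-\frac{R^2}{(R+r)^2-\ell^2}\Big).\qedhere
\]
\end{proof}

\begin{proposition}[\citealp{Motzkin65}]\label{prop:ms}
Let $A$ be the adjacency matrix of a graph whose largest independent set has $k_0$ vertices. Then $\beta^\top(I+A)\beta\ge\norm{\beta}_1^2/k_0$ for all $\beta\ge0$.
\end{proposition}

The next lemma is a variant of the reduction of \citet{Chan15}. We need a value close to the spectral norm in one case and a larger sparsity in the other, so we include a proof. It follows the random walk argument of \citet{Arora10}.

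\begin{lemma}\label{lm:sse}
Assume the Small-Set Expansion Hypothesis, and fix $\eta\in(0,1)$ and $M\ge1$. Given a rational matrix $B$ with $\norm{B}=1$ and an integer $k\ge1$, it is NP-hard to distinguish between:
\begin{itemize}
\item (Yes) some unit vector $\beta$ with $k$ non-zero entries has $\norm{B\beta}\ge1-\eta$;
\item (No) every unit vector $\beta$ with at most $Mk$ non-zero entries has $\norm{B\beta}\le\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose an integer $t$ with $\eta^{1/t}\ge0.9$, and put $M'=\lceil100M/\eta^2\rceil$. Apply the hypothesis with $\eta_0=\min\{\eta/t,\,1/(50M')\}$. Let $V=(I+W)/2$ and $B=V^t$. Both matrices are symmetric, stochastic and positive semidefinite, and have norm $1$.

In the Yes case, let $\beta$ be the normalized indicator of $T$. Jensen's inequality gives $\norm{B\beta}\ge\beta^\top V^t\beta\ge(1-\eta_0/2)^t\ge1-\eta$.

In the No case, split any set $T$ with $|T|\le M'k$ into $M'$ parts $T_i$ of size at most $k$. Then
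\[
W(T)\le\sum_{i<j}W(T_i\cup T_j)\le M'\eta_0|T|\le|T|/50 .
\]
Let $f\ge0$ have at most $M'k$ non-zero entries. Integrating this bound over the level sets of $f^2$, and then using the Cauchy--Schwarz inequality, we get
\[
2\cdot0.98\,\norm{f}^2\le\sum_{i,j}W_{ij}|f_i-f_j|(f_i+f_j)\le2\big(\norm{f}^4-(f^\top Wf)^2\big)^{1/2}.
\]
Hence $f^\top Wf\le\norm{f}^2/5$, that is, $f^\top Vf\le0.6\norm{f}^2$.

Suppose now that a unit vector $\beta$ with at most $Mk$ non-zero entries has $\norm{B\beta}>\eta$. As $B$ has non-negative entries, we may assume $\beta\ge0$. Then $h=B\beta\ge0$ and $\norm{h}_1=\norm{\beta}_1\le\sqrt{Mk}$. The sequence $m_i=\beta^\top V^i\beta$ is log-convex with $m_0=1$, so
\[
\frac{h^\top Vh}{\norm{h}^2}=\frac{m_{2t+1}}{m_{2t}}\ge m_{2t}^{1/(2t)}\ge\eta^{1/t}\ge0.9 .
\]
Let $f$ retain the $M'k$ largest entries of $h$. Then $\norm{h-f}^2\le\norm{h}_1^2/(M'k)\le\eta^2/100\le\norm{h}^2/100$. Consequently
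\[
(h^\top Vh)^{1/2}\le(f^\top Vf)^{1/2}+\norm{h-f}\le(\sqrt{0.6}+0.1)\norm{h}<\sqrt{0.9}\,\norm{h},
\]
a contradiction.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:theoretical}}]
Suppose that a compatible problem has a solution with $\hat\beta_g\ne0$. By \eqref{eq:kkt}, $X_g^\top\hat\theta=\tau u+\kappa\hat\beta_g/\norm{\hat\beta_g}$, where $u_j=\operatorname{sign}(\hat\beta_j)$ if $\hat\beta_j\neq0$ and $|u_j|\le1$ otherwise. Therefore
\[
\ST(X_g^\top\hat\theta)=\kappa\hat\beta_g/\norm{\hat\beta_g}.
\]
It follows that $\hat\theta\in\Sigma$, and that $|X_j^\top\hat\theta|>\tau$ for every $j\in g$ with $\hat\beta_j\neq0$.

Conversely, let $\theta\in\Sigma$ and $s=\ST(X_g^\top\theta)$, so that $\norm{s}=\kappa$. Consider the problem with the single block $X=X_g$ and the response $y=\lambda\theta+X_gs$. We have $X_g^\top\theta-s\in\tau\,\partial\norm{\cdot}_1(s)$ and $s=\kappa s/\norm{s}$, so the pair $(s,\theta)$ satisfies \eqref{eq:kkt}. This problem is compatible. Its solution $s$ is non-zero, and $s_j\ne0$ whenever $|X_j^\top\theta|>\tau$.
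\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:rules} (exactness)}]
Assume \eqref{eq:threshold}. We claim that
\begin{equation}\label{eq:claim}
\text{for each }\theta\in\mathcal{C}\text{ there is }\alpha'\ge1\text{ such that }\alpha'\theta\in\Sigma .
\end{equation}
Let $t=\norm{\theta-\theta_c}\le r$. If $R+t=0$, then $\theta=\theta_c=0$ and $Q(\theta)=\ell^2>r^2$, which is impossible. So Lemma~\ref{lm:dilation} applies. Part (b) gives $Q(\theta)\le r^2\le\varphi(t)$, and part (a) then gives $\alpha\theta\in\ball$ with $F(\alpha\theta)\ge\kappa^2$. Since $F(\theta)\le\kappa^2$, the segment $[\theta,\alpha\theta]\subset\ball$ contains a point of $\Sigma$. This proves \eqref{eq:claim}.

Suppose that the group rule does not discard $g$, so that $Q(\theta)\le r^2$ for some $\theta$. If $F(\theta)\le\kappa^2$, then $\Sigma\ne\emptyset$ by \eqref{eq:claim}. Otherwise $F(\hat\theta)\le\kappa^2<F(\theta)$, and the segment $[\hat\theta,\theta]\subset\ball$ meets $\Sigma$. In both cases $g$ is not removable, by Proposition~\ref{prop:theoretical}.

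Suppose that the feature rule does not discard $j$, so that $|X_j^\top\theta|>\tau$ for some $\theta\in\mathcal{C}$. The point $\alpha'\theta\in\Sigma$ given by \eqref{eq:claim} also satisfies $|X_j^\top(\alpha'\theta)|>\tau$. Hence $j$ is not removable.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:radius}}]
On the set $\{F\ge\kappa^2\}$ we have $Q(\theta)=\norm{\theta-\theta_c}^2$, so $\rc\le\rs$.

Let $0<r<\rs$, so that $F<\kappa^2$ on $\ball$. Take any $\theta$ and put $t=\norm{\theta-\theta_c}$. If $t>r$, then $Q(\theta)>r^2=\varphi(r)$. If $R+t=0$, then $Q(\theta)=\ell^2=\varphi(0)$. In all other cases $Q(\theta)>\varphi(t)$, by Lemma~\ref{lm:dilation}(a). Lemma~\ref{lm:dilation}(b) now gives $\rc\ge\ell\,\psi(R/\ell,r/\ell)$. It remains to let $r$ increase to $\bar r\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}(i) (hardness)}]
We reduce from the question of whether a graph on $N$ vertices, with adjacency matrix $A$, has an independent set of size $k$, where $2\le k\le N$. We may assume that $N$ exceeds any constant depending on $\tau$ and $\varepsilon$. Fix a rational $\eta\in(0,1)$ with $(1+\eta)^2<1+\varepsilon$.

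\emph{A matrix that encodes the graph.} Let $H=(2k-1)(I+A)-2\,\mathbf{1}\mathbf{1}^\top$ and $m=\lceil2N/\eta\rceil$. The absolute values in each row of $H$ sum to at most $2N^2\le\eta m^2/2$. Thus $m^2I-H$ is a diagonally dominant integer matrix with positive diagonal. It is therefore a sum of polynomially many matrices $bb^\top$, with $b$ of the form $e_i$ or $e_i\pm e_j$. Taking the vectors $b/m$ as rows gives a rational matrix $B$ with
\[
B^\top B=I-H/m^2,\qquad\norm{B^\top B-I}\le\eta/2 .
\]
Define
\[
c:=\max_{\beta\ge0,\ \norm{\beta}=1}\norm{B\beta}^2=\max_{\norm{v}=1}\norm{(B^\top v)_+}^2\ \in\ [1-\eta/2,\,1+\eta/2].
\]
The normalized indicator $\beta$ of an independent set of size $k$ has $\beta^\top H\beta=-1$, so $c\ge1+m^{-2}$ if such a set exists. If none exists, Proposition~\ref{prop:ms} gives $\beta^\top H\beta\ge\big(\frac{2k-1}{k-1}-2\big)\norm{\beta}_1^2\ge0$ for all $\beta\ge0$, so $c\le1$.

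\emph{The input.} Let $n_g$ be the least perfect square larger than $N$, and let $w_g=\sqrt{n_g}$. Put
\[
a=\frac{\tau}{2\kappa},\qquad r_1=(1+\eta)\kappa a\le\tau,\qquad\sigma=\kappa-ar_1 .
\]
For large $N$ we have $a^2<1/2<c$ and $\sigma>0$. Let $X_g$ be the block diagonal matrix with blocks $a$ and $B$, completed with zero columns. The center is
\[
\theta_c=\big((\tau+\sigma)/a,\ u\big),\qquad u=\tau B(B^\top B)^{-1}\mathbf{1}.
\]
Then $B^\top u=\tau\mathbf{1}$, $\norm{u}\le\tau\sqrt{2N}$ and $F(\theta_c)=\sigma^2<\kappa^2$.

\emph{Its radius.} A displacement $(x,v)$ of norm at most $\tau$ has $\norm{B^\top v}_\infty\le2\tau$. Hence
\begin{equation}\label{eq:gadget}
F\big(\theta_c+(x,v)\big)=\ST(\tau+\sigma+ax)^2+\norm{(B^\top v)_+}^2 .
\end{equation}
The first term is at most $(\sigma+a|x|)^2$, with equality for $x\ge0$. For a given $\norm{v}$, the maximum of the second term is $c\norm{v}^2$. The displacement $(r_1,0)$ reaches the value $\kappa^2$, so $\rs\le r_1$ and
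\[
(\rs)^2=\min_{0\le x\le r_1}\Big\{x^2+\frac{\kappa^2-(\sigma+ax)^2}{c}\Big\}=\frac{\kappa^2}{c}-\frac{\sigma^2}{c-a^2}=:h(c).
\]
Indeed, the unconstrained minimizer $x=a\sigma/(c-a^2)$ is smaller than $r_1$ exactly when $c(1+\eta)>1$, and this holds since $c\ge1-\eta/2$. At this minimizer $\kappa^2-(\sigma+ax)^2>0$, so $h$ is strictly decreasing on $[1-\eta/2,1+\eta/2]$. Thus $h(1)$ and $h(1+m^{-2})$ are distinct rationals with $O(\log N)$ bits. Computing $\rs$ to $O(\log N)$ bits therefore decides whether the independent set exists.

\emph{Position with respect to the threshold.} We have $R+r_1\le(\tau+\kappa)/a+\norm{u}$ and $L\le1+\eta/2$. Therefore
\[
\frac{\rs(R+\rs)}{\ell^2}\le\Big(1+\frac\eta2\Big)\Big[(1+\eta)\Big(1+\frac\tau\kappa\Big)+\frac{\tau^2\sqrt{2N}}{\kappa^2}\Big].
\]
Since $\kappa\ge(1-\tau)\sqrt N$, this is less than $1+\varepsilon$ for large $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rk:dome}}]
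In the previous construction, take instead $a=1$ and $\sigma=\kappa-1/(N\kappa)$, and allow only displacements with $x\le0$. By \eqref{eq:gadget}, for large $N$ the half-ball first meets $\{F\ge\kappa^2\}$ at the radius $r=\sqrt{(\kappa^2-\sigma^2)/c}=O(N^{-1/2})$. Knowing this radius to $O(\log N)$ bits again separates $c\le1$ from $c\ge1+m^{-2}$. Since $R=O(\sqrt N)$, we have $r(R+r)/\ell^2=O(1/N)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:hard}(ii)}]
\emph{Constants.} By continuity, choose a rational $r_1>\bar r$ with $\psi(\bar R,r_1)<\psi(\bar R,\bar r)+\varepsilon$, and put $a=1/(\bar R+r_1)<1$. Lemma~\ref{lm:dilation}(b), applied with $(\ell,R,r)=(1,\bar R,r_1)$, provides $x\in[0,r_1]$ such that $z=(1-a^2(\bar R+x)^2)^{1/2}$ satisfies $x^2+z^2=\psi(\bar R,r_1)^2$. After increasing $z$ slightly, we have
\[
(x^2+z^2)^{1/2}\le\psi(\bar R,\bar r)+\varepsilon,\qquad\nu:=\big(a^2(\bar R+x)^2+z^2\big)^{1/2}>1 .
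\]
Choose a rational $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
\nu-\eta(z+1)\ge1\qquad\text{and}\qquad a(\bar R+\bar r)+\eta\bar r<1,
\end{equation}
and let $M=\max\{1,\ \bar r^2(2/\eta+1/\tau)^2\}$. These constants depend only on $\tau,\bar R,\bar r$ and $\varepsilon$.

\emph{The input.} Given $(B,k)$ from Lemma~\ref{lm:sse}, let $X_g$ be block diagonal with blocks $a$ and $B$, and let
\[
w_g=\Big\lceil\frac{2\tau\sqrt k}{(1-\tau)\eta}\Big\rceil,\qquad\theta_c=(\kappa\bar R,\ 0).
\]
Then $\norm{X_g}=1$, $\ell=\kappa$, $R=\bar R\ell$ and $F(\theta_c)\le(\kappa a\bar R)^2<\kappa^2$. The choice of $w_g$ gives $2\tau\sqrt k/\eta\le\kappa\le(2\tau/\eta+1)\sqrt k$. Hence
\[
\tau(1+\sqrt k)\le\eta\kappa\qquad\text{and}\qquad(\kappa\bar r/\tau)^2\le Mk .
\]

\emph{Yes case.} Let $\beta$ be as in the lemma, and put $v=\kappa z\,B\beta/\norm{B\beta}$. Since $\norm{\beta}_1\le\sqrt k$,
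\[
\norm{\ST(B^\top v)}\ge\beta^\top B^\top v-\tau\norm{\beta}_1\ge\kappa z(1-\eta)-\tau\sqrt k .
\]
At the point $\theta=\theta_c+(\kappa x,v)$, the first coordinate of $\ST(X_g^\top\theta)$ is at least $\kappa a(\bar R+x)-\tau$. The triangle inequality in $\bbR^2$ and \eqref{eq:eta} give
\[
F(\theta)^{1/2}\ge\kappa\nu-\eta\kappa z-\tau(1+\sqrt k)\ge\kappa .
\]
Hence $\rs\le\norm{\theta-\theta_c}\le(\psi(\bar R,\bar r)+\varepsilon)\ell$.

\emph{No case.} Let $(x',v)$ be a displacement of norm at most $\kappa\bar r$. Let $T$ be the set of coordinates where $B^\top v$ exceeds $\tau$ in absolute value. Then $|T|\le\norm{v}^2/\tau^2\le Mk$, so the columns of $B$ indexed by $T$ form a matrix $B_T$ of norm at most $\eta$. Thus $\norm{\ST(B^\top v)}\le\norm{B_T^\top v}\le\eta\kappa\bar r$, and \eqref{eq:eta} gives
\[
F\big(\theta_c+(x',v)\big)^{1/2}\le\kappa a(\bar R+\bar r)+\eta\kappa\bar r<\kappa .
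\]
Hence $\rs\ge\bar r\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:algo}}]
Since $\norm{v_k}\le r$, we have $f_k\le m_g$. The gradient of $F$ at $\theta_c+v_k$ is $2d_k$, so \eqref{eq:smooth} gives
\begin{equation}\label{eq:model}
F(\theta_c+v)\le f_k+2d_k^\top(v-v_k)+L\norm{v-v_k}^2 .
\end{equation}
The maximum of the right-hand side over $\norm{v}\le r$ is attained on the sphere $\norm{v}=r$, and expanding the square shows that it equals $U_k$. Hence $m_g\le U_k$.

Assume now that $r(R+2r)<\ell^2$ and $U_0\ge\kappa^2$. By \eqref{eq:homog},
\begin{equation}\label{eq:gradient}
f_k\le d_k^\top(\theta_c+v_k)\le\norm{d_k}(R+r).
\end{equation}
If $d_0=0$, this gives $f_0=0$ and $U_0=Lr^2<\kappa^2$, which is excluded. So $v_1$ is defined, and convexity gives
\[
f_1\ge f_0+2r\norm{d_0}=U_0-Lr^2\ge L(\ell^2-r^2).
\]
In particular $m_g-f_1\le Lr^2$.

Let $k\ge1$ and suppose that $f_k\ge f_1$. By \eqref{eq:gradient}, $\mu:=\norm{d_k}/r\ge L/q>L$. So $v_{k+1}$ is defined and $d_k=\mu v_{k+1}$. Put $e=v_{k+1}-v_k$. For $\norm{v}=r$, the vectors $v$, $v_k$ and $v_{k+1}$ have the same norm, so
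\[
2d_k^\top(v-v_k)=\mu\norm{e}^2-\mu\norm{v-v_{k+1}}^2 .
\]
Taking $v=v_{k+1}$ and using convexity gives $f_{k+1}-f_k\ge\mu\norm{e}^2\ge0$, which continues the induction. Inserting the same identity in \eqref{eq:model} gives
\[
U_k-f_k\le\mu\norm{e}^2+\max_{u\in\bbR^n}\big\{L\norm{u+e}^2-\mu\norm{u}^2\big\}
=\frac{\mu\norm{e}^2}{1-L/\mu}\le\frac{f_{k+1}-f_k}{1-q}.
\]
Since $m_g\le U_k$, this implies $m_g-f_{k+1}\le q(m_g-f_k)$, and hence $m_g-f_k\le Lr^2q^{k-1}$. Since $f_{k+1}\le m_g$, it also implies $U_k-f_k\le(m_g-f_k)/(1-q)$. Together these two bounds give the result.
\end{proof}

\end{document}
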